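# Constrained $\mathcal H_2$ Control Design via System Level Synthesis Can Converge Arbitrarily Slowly in the Number of Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear controllers that must respect state and input limits are often designed by allowing the closed loop finitely many poles and solving a convex program. For system level synthesis with the simple pole approximation, $n$ evenly spread poles are known to give suboptimality $O(n^{-1/2})$ when there are no limits and the optimum is rational. The approximation is also used for constrained and distributed design, which this certificate does not cover. This work shows that with limits no general rate exists. For every sequence $\varepsilon_n\in(0,1]$ tending to zero, we construct a stable single-input plant of order ten with three constant limits on its step response. The simple pole approximation converges to the optimum, yet every feasible design with $n$ poles, wherever they are placed, has suboptimality at least $c\,\varepsilon_n$. The constant $c$ is absolute, only three real parameters depend on the sequence, and the optimal impulse response decays like $2^{-k}$. The limits in this example are active at steady state. We then show that if the step response is confined to a compact convex set, and some feasible simple pole design stays uniformly inside it, then adding $n$ poles of modulus at most $1/2$ gives suboptimality $O(1/n)$. Finally, a storage device shows that this rate is sharp for such poles.

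## I. Introduction

System level synthesis (SLS) [1] turns linear feedback design into a convex problem over closed-loop responses, and limits on states and inputs preserve this convexity [2]. The problem is infinite-dimensional, so the responses must be restricted. The simple pole approximation (SPA) of Fisher, Hug and Dörfler [3], [4] restricts them to a chosen finite set of simple poles. With $n$ poles along an Archimedes spiral its relative error is $O(n^{-1/2})$ [4, Cor. 1], provided that there are no limits and the optimal response is rational.

Grontas, Fisher and Dörfler [5] combine SPA with state, input and coupling constraints, and solve the resulting program by a distributed algorithm. They prove that the algorithm converges to the minimizers of this program, and refer to the unconstrained certificate for the suboptimality of the design. This leaves open how many poles the constrained design needs. The question is most delicate when devices are operated at their limits, as they are in the test case of [5].

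The main contribution of this work is to show that the constrained design admits no general convergence rate. Theorem 1 gives a family of stable plants of order ten, indexed by three pole angles, with a step disturbance and three constant limits. For any prescribed rate there is a member of the family on which SPA converges, but more slowly than that rate. The lower bound holds for all rational designs. It therefore cannot be avoided by adapting the poles to the plant, by repeating poles, or by changing the parametrization or the solver. For each fixed $n$, a gap also persists on an open set of angles, with slightly relaxed limits and a finite horizon (Corollary 1).

The example relies on limits that are active at steady state. Theorem 2 shows that a uniform margin restores a rate: for compact convex limits on the step response and linear steady-state constraints, the spiral gives suboptimality $O(1/n)$. The optimum need not be rational.

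Earlier work shows that optimal controllers can have arbitrarily high order in $\ell_1$ control [6] and infinite order in mixed $\mathcal H_2/\mathcal H_\infty$ control [7], and that controller order limits the decay rate of monotonic tracking [8]. Lower bounds for $\mathcal H_2$ rational approximation of given functions are proved in [9]. Arbitrarily slow approximation is the subject of Bernstein's lethargy theorem [10], where the function to be approximated is built freely from the prescribed rate. Here that function is the solution of a finite-dimensional, time-invariant control problem, and it can even be approximated geometrically in norm. What is slow is approximation within the limits. We are not aware of an earlier result of this kind for controller order.

Two ideas in the construction are borrowed. Ouaknine and Worrell [11] showed that inequalities on linear recurrences encode Diophantine approximation of their pole angles, and Lemma 4 is a version of Khintchine's construction of singular pairs [12].

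Section II states the design problem and two auxiliary lemmas. Section III constructs the plant and proves the results, Section IV works out two examples, and Section V concludes.

*Notation:* Time is $k=0,1,\dots$. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for unit vectors, $t_+=\max(t,0)$, and $\mathcal J^k[\Phi]$ for the impulse response of $\Phi$ at time $k$. A *pole set* $\mathcal P$ is a finite subset of the open unit disk that is closed under conjugation. The space $V(\mathcal P)$ is the span of the sequences $(p^k)_{k\ge0}$, $p\in\mathcal P$, with $0^0=1$. The *Hankel rank* of a sequence $f$ is the rank of $(f_{k+l})_{k,l\ge0}$, that is, the dimension of the span of its shifts.

## II. Problem Formulation and Background

As in [5], consider agents
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\hat B_iw(k),\qquad y_i=C_ix_i,$$
with a scalar disturbance $w$ and $\hat B_i\neq0$. Stacking them gives
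$$x(k+1)=Ax(k)+Bu(k)+\hat Bw(k),\qquad y=\textstyle\sum_i y_i=Cx. \tag{1}$$
A *design* is a pair $\Phi=[\Phi_x;\Phi_u]$ of real, strictly proper, block-diagonal transfer matrices with absolutely summable impulse responses and
$$(zI-A)\Phi_x-B\Phi_u=I.$$
It is the closed loop produced by the local controllers $\Phi_{u,i}\Phi_{x,i}^{-1}$ [1]. Its *step response* is $\zeta(k)=[x(k);u(k)]=\sum_{l=1}^k\mathcal J^l[\Phi]\hat B$, so $\zeta(0)=0$.

Given a stable, strictly proper, rational $\Phi_{\rm des}$, a convex set $\mathcal C$ and an affine subspace $\mathcal S$, the problem is
$$\begin{aligned}\text{minimize}\quad&J=\|C\Phi_x\hat B-\Phi_{\rm des}\|_{\mathcal H_2}^2\\ \text{subject to}\quad&\zeta(k)\in\mathcal C\ \text{ for all }k,\qquad \zeta(\infty)\in\mathcal S.\end{aligned} \tag{2}$$
The set $\mathcal C$ expresses device limits. The subspace $\mathcal S$ expresses steady-state requirements, such as the power sharing of [5].

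We compare three optimal values, with $\inf\emptyset=\infty$:

- $J^\star$ is the infimum over all feasible designs, rational or not.
- $J(\mathcal P)$ is the infimum over feasible SPA designs $\Phi=\sum_{p\in\mathcal P}G_p/(z-p)$.
- $J_n$ is the infimum over feasible designs *with $n$ poles*, meaning that $\Phi_x\hat B$ has McMillan degree at most $n$.

Since $\Phi_x\hat B$ is a single column, $J^\star\le J_{|\mathcal P|}\le J(\mathcal P)$. Any stabilizing controller of order $n-\dim x$ also gives a design with $n$ poles.

For a design with $n$ poles, each entry of $x(k+1)-x(k)$ has Hankel rank at most $n$. This bound is preserved by multiplication with a geometric sequence. It is preserved by taking tail sums of a summable sequence, since this operation is linear and commutes with the shift. It is also preserved by pointwise limits, since it is expressed by vanishing minors.

The first lemma lets us work with step responses only.

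**Lemma 1.** *Suppose that there is an SPA design $\Phi^\circ$ with pole set $\mathcal P_0$. Let $\zeta$ be a real solution of (1) with $w\equiv1$, $\zeta(0)=0$ and absolutely summable increments. Then $\zeta$ is the step response of a design. If $\mathcal P\supseteq\mathcal P_0$ and each entry of $\zeta$ is a constant plus an element of $V(\mathcal P)$, this can be taken to be an SPA design with pole set $\mathcal P$.*

*Proof.* The column $\phi=\sum_{k\ge1}(\zeta(k)-\zeta(k-1))z^{-k}$ satisfies $(zI-A)\phi_x-B\phi_u=\hat B$. For each agent put
$$\Phi_i=\Phi_i^\circ+(\phi_i-\Phi_i^\circ\hat B_i)\hat B_i^T/|\hat B_i|^2.$$
This is a design with $\Phi\hat B=\phi$. A term $p^k$ of $\zeta$ contributes $(p-1)/(z-p)$ to $\phi$. ∎

The second lemma is a standard Blaschke product estimate.

**Lemma 2.** *There is an absolute constant $m_0$ with the following property. Let $\mathcal Z$ be a pole set with $m\ge m_0$ elements, all of modulus at most $1/2$. Let $f$ be a real sequence supported on $\{0,\dots,L\}$. Then some real $\tilde f\in V(\mathcal Z)$ agrees with $f$ at $k=0,1,2$ and satisfies*
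$$\|f-\tilde f\|_2\le12\cdot2^L(4/5)^m\|f\|_\infty .$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\ell^2$ onto $V(\mathcal Z)$. It maps real sequences to real sequences. If $g$ is a unit vector orthogonal to $V(\mathcal Z)$, then $\sum_k\bar g_kt^k$ vanishes on $\mathcal Z$. It is therefore the Blaschke product of $\mathcal Z$ times a function of unit Hardy norm.

On $|t|=1/2$ each Blaschke factor has modulus at most $4/5$, and the second function has modulus at most $2$. Cauchy's estimate gives $|g_l|\le2^{l+1}(4/5)^m$. Hence $\|\mathbf e_l-\Pi\mathbf e_l\|_2\le2^{l+1}(4/5)^m$, and
$$\|f-\Pi f\|_2\le4\cdot2^L(4/5)^m\|f\|_\infty.$$
For large $m$, the matrix formed by the first three entries of $\Pi\mathbf e_0,\Pi\mathbf e_1,\Pi\mathbf e_2$ is within $1/2$ of the identity in norm. Adding to $\Pi f$ a combination of these sequences, of norm at most $2\|f-\Pi f\|_2$, corrects the first three entries. ∎

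## III. Main Results

We first describe the plant and choose its pole angles. We then prove the lower bound, and finally show that a margin restores a rate.

### A. A Plant with Three Limits

One agent suffices, and subscripts on $x$ now denote coordinates. Let $R(\theta)$ be the planar rotation by $\theta$, let $\kappa=2^{-15}$, and let $\bar\xi=(1,\tfrac34,1,1,1,0,1,0,1,0)^T$. For angles $\theta=(\theta_1,\theta_2,\theta_3)$ put
$$\begin{gathered}A=\tfrac12\operatorname{diag}\Big(\begin{bmatrix}1&-1\\0&1\end{bmatrix},\,1,\,\tfrac14,\,R(\theta_1),R(\theta_2),R(\theta_3)\Big),\\ B=-\tfrac12\mathbf e_2,\qquad \hat B=(A-I)\bar\xi+\tfrac9{16}B,\qquad C=\mathbf e_1^T.\end{gathered} \tag{3}$$
We take $\Phi_{\rm des}=0$, impose no steady-state constraint, and define $\mathcal C$ by
$$\begin{gathered}|u|\le\tfrac9{16},\qquad |x_4+\kappa(x_3+x_5)-x_2|\le\tfrac14+2\kappa,\\ |2x_3+2x_4+x_7+x_9-x_1|\le5 .\end{gathered} \tag{4}$$
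The plant poles form the set $\mathcal P_A=\{\frac12,\frac18,\frac12e^{\pm i\theta_1},\frac12e^{\pm i\theta_2},\frac12e^{\pm i\theta_3}\}$. The feedback $u=\frac34x_2$ gives a diagonalizable closed loop with the same eigenvalues, and hence an SPA design $\Phi^\circ$ with pole set $\mathcal P_A$.

Under a unit step, $\xi=x+\bar\xi$ satisfies $\xi(k+1)=A\xi(k)+B(u(k)+\frac9{16})$ with $\xi(0)=\bar\xi$. Define
$$d_k=2^k\xi_1(k),\qquad s_k=2^k\xi_2(k),\qquad v_k=2^k\big(u(k)+\tfrac9{16}\big).$$
Then $s_k=d_k-d_{k+1}$ and $v_k=s_k-s_{k+1}$. The other coordinates of $2^k\xi(k)$ are $1$, $4^{-k}$, $\cos k\theta_j$ and $\sin k\theta_j$. Put
$$a_k=4^{-k}+\kappa(1+\cos k\theta_1),\qquad b_k=2\cdot4^{-k}+2+\cos k\theta_2+\cos k\theta_3 .$$
The three quantities inside the absolute values in (4) are
$$2^{-k}v_k-\tfrac9{16},\qquad 2^{-k}(a_k-s_k)-\tfrac14-2\kappa,\qquad 2^{-k}(b_k-d_k)-5.$$
The condition $u(0)=0$ and the lower sides of (4) therefore read
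$$(d_0,d_1,d_2)=(1,\tfrac14,\tfrac1{16}),\qquad v_k\ge0,\qquad s_k\le a_k,\qquad d_k\le b_k . \tag{5}$$
We call a sequence $d$ satisfying (5) *admissible*.

For admissible $d$, the sequence $s$ is nonincreasing. It is also nonnegative, since otherwise $d$ would be unbounded above. For $k\ge1$ this gives $0\le v_k\le s_k\le\frac3{16}$ and $-k\le d_k\le1$. The upper sides of (4) follow, as does $\|x(k)\|_\infty\le2$. By Lemma 1, the feasible step responses correspond exactly to the admissible sequences. Their cost is
$$J=\sum_{k\ge0}\big(y(k+1)-y(k)\big)^2,\qquad y(k)=2^{-k}d_k-1 .$$
The design $\Phi^\circ$ corresponds to $d^\circ_k=4^{-k}$, which satisfies
$$v^\circ_k\ge\tfrac9{16}4^{-k},\qquad a_k-s^\circ_k\ge\tfrac14 4^{-k},\qquad b_k-d^\circ_k\ge4^{-k} \tag{6}$$
for all angles.

One may think of $d$ as a debt that is repaid at a nonincreasing rate $s$. The cost rewards late repayment, $a$ caps the rate, and $b$ will force the debt to be cleared. The effective cap on the rate is
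$$\sigma_k=\min_{l\le k}a_l,\qquad\text{with tails}\qquad D_k=\sum_{l\ge k}\sigma_l .$$
We will make $\sigma$ a staircase whose steps have prescribed areas, and show that each pole can fill only one step.

### B. Choice of the Pole Angles

If $t$ is the distance from a real number $\beta$ to the nearest odd integer, then
$$2t^2\le1+\cos\pi\beta\le5t^2. \tag{7}$$

**Lemma 3.** *Let $\omega_1\ge\omega_2\ge\dots>0$ and $\sum_i\omega_i\le4$. There is an angle $\theta_1$ such that $D_3\le\frac1{32}$ and the following holds. If $s$ is nonincreasing, satisfies $0\le s_k\le\sigma_k$ for all $k$, and has Hankel rank at most $n$, then*
$$\sum_{k\ge3}(\sigma_k-s_k)\ge\frac\kappa2\sum_{i>n}\omega_i .$$

*Proof.* Let $\theta_1=\pi\gamma$, where $\gamma=[0;c_1,c_2,\dots]$ is a continued fraction with convergents $\nu_j/q_j$. Recall that $q_{j+1}=c_{j+1}q_j+q_{j-1}$, that the same recursion holds for $\nu_j$, and that $|q_j\gamma-\nu_j|<1/q_{j+1}$ [13, Ch. X]. Write $Q_i=q_{2i}$ and $T_i=q_{2i+1}$, and choose recursively
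$$c_1=16,\qquad c_{2i}=8,\qquad c_{2i+1}=8\lceil\omega_iQ_i\rceil\qquad(i\ge1).$$
Then $T_0=16$, $Q_1=129$, and for $i\ge1$
$$8T_{i-1}\le Q_i\le9T_{i-1},\qquad \max(8Q_i,\,8\omega_iQ_i^2)\le T_i\le8\omega_iQ_i^2+9Q_i . \tag{8}$$
In particular $Q_{i+1}\ge64Q_i$. All $c_j$ are even, so $\nu_{2i}$ and $T_i$ are even, while $\nu_{2i+1}$ and $Q_i$ are odd.

We claim that, for $i\ge1$,
$$\sigma_k\le\frac{6\kappa}{Q_i^2}\quad(k\ge T_{i-1}),\qquad\qquad \sigma_k\ge\frac{\kappa}{2Q_i^2}\quad(k\le T_i/2). \tag{9}$$
For the first bound, $T_{i-1}\gamma$ is within $1/Q_i$ of the odd integer $\nu_{2i-1}$. Moreover $4^{-T}\le\kappa/(81T^2)$ for $T\ge16$, so $4^{-T_{i-1}}\le\kappa/Q_i^2$. By (7), $a_{T_{i-1}}\le6\kappa/Q_i^2$.

For the second bound, let $k\le T_i/2$ and let $l$ be odd. Then $k\nu_{2i}-lQ_i$ is odd, so
$$|k\gamma-l|\ge\frac1{Q_i}-\frac{k}{Q_iT_i}\ge\frac1{2Q_i},$$
and (7) applies again. This proves (9).

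Use $\sigma_k\le4^{-k}+2\kappa$ for $3\le k<16$, and use (9) on each interval $T_{i-1}\le k<T_i$. With (8) this gives
$$D_3\le\frac1{48}+26\kappa+6\kappa\sum_{i\ge1}\Big(8\omega_i+\frac9{Q_i}\Big)\le\frac1{48}+224\kappa\le\frac1{32}.$$

Now let $s$ be as in the statement. Call $i\ge1$ *filled* if $s_{2Q_i}\ge\kappa/(4Q_i^2)$. For any finite set of filled indices, consider the symmetric matrix
$$H_{ij}=\kappa^{-1}Q_iQ_j\,s_{Q_i+Q_j}.$$
Its diagonal entries are at least $1/4$. For $i<j$, (9) gives $0\le H_{ij}\le6Q_i/Q_j\le6\cdot64^{i-j}$. The off-diagonal entries of any row thus sum to at most $12/63<1/4$, so $H$ is nonsingular. Up to diagonal scaling, $H$ is a submatrix of the Hankel matrix of $s$. Hence at most $n$ indices are filled.

If $i$ is not filled, then monotonicity and (9) give $\sigma_k-s_k\ge\kappa/(4Q_i^2)$ for $2Q_i\le k\le T_i/2$. This interval contains at least $T_i/4$ integers, so it contributes at least $\kappa T_i/(16Q_i^2)\ge\kappa\omega_i/2$ to the sum. These intervals are disjoint and $\omega$ is nonincreasing, which proves the lemma. ∎

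The other two angles force the debt to be cleared, but so slowly that the optimal repayment is not obstructed.

**Lemma 4.** *Let $0\le\psi_k\le\frac12$ and $\psi_k\to0$. There are angles $\theta_2,\theta_3$ such that $b_k\ge\psi_k$ for all $k$ and $\liminf_kb_k=0$.*

*Proof.* Let $M_0=M_1=1$. For $j=0,1,\dots$ choose a power of three $M_{j+2}\ge3^{j+1}M_{j+1}$ so large that
$$\psi_k\le\frac1{2M_{j+1}^2}\qquad\text{for all }k>L_j:=\frac{M_{j+2}}{6M_j}.$$
Put $\alpha_0=\sum_{l\ge1}1/M_{2l}$, $\alpha_1=\sum_{l\ge1}1/M_{2l+1}$, and $(\theta_2,\theta_3)=2\pi(\alpha_0,\alpha_1)$.

Fix $j\ge0$ and let $\alpha=\alpha_{j\bmod2}$. Then $\alpha$ is within $3/(2M_{j+2})$ of an integer multiple of $1/M_j$. Since $M_j$ is odd, for $k\le L_j$ the number $2k\alpha$ has distance at least $1/M_j-1/(2M_j)$ from every odd integer. By (7),
$$b_k\ge\frac1{2M_j^2}\qquad(k\le L_j).$$
Given $k$, take the least $j$ with $k\le L_j$, which exists because $L_j\to\infty$. If $j=0$, then $b_k\ge\frac12\ge\psi_k$. Otherwise $k>L_{j-1}$, and again $b_k\ge\psi_k$.

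Next, suppose that $r_0\alpha_0+r_1\alpha_1$ is an integer for integers $r_0,r_1$, not both zero. Multiplying by $M_j$ shows that $\sum_{l>j}r_{l\bmod2}M_j/M_l$ is an integer for every $j\ge1$. Along those $j$ with $r_{(j+1)\bmod2}\ne0$, this sum equals $(M_j/M_{j+1})(r_{(j+1)\bmod2}+o(1))$. It is eventually nonzero and tends to zero, a contradiction.

Thus $1,\alpha_0,\alpha_1$ are rationally independent. By Kronecker's theorem [13, Ch. XXIII], $k(\alpha_0,\alpha_1)$ modulo one enters every neighborhood of $(\frac12,\frac12)$ infinitely often. Hence $\liminf_kb_k=0$. ∎

### C. Convergence Analysis

**Theorem 1.** *Let $\varepsilon_n\in(0,1]$ tend to zero. There are angles $\theta$ for which problem (2), with the data (3) and (4), has the following properties.*

1. *The optimum is attained by a unique step response, whose increments are $O(2^{-k})$. Moreover $49/64\le J^\star\le1$.*
2. *SPA is feasible for every $\mathcal P\supseteq\mathcal P_A$. If $\mathcal P_m\supseteq\mathcal P_A$ and the number of poles of $\mathcal P_m$ of modulus at most $1/16$ tends to infinity, then $J(\mathcal P_m)\to J^\star$.*
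3. *For every $n\ge1$,*
$$J_n-J^\star\ge2^{-25}\varepsilon_n .$$

The spiral with $m$ poles [3, Eq. (2)] has moduli $\sqrt{l/(m/2+1)}$, $l=1,\dots,m/2$. Part 2 therefore applies to the spiral together with the plant poles, which is the selection recommended in [3]–[5].

*Proof.* For $l\ge0$ choose an integer $N_l>l$ such that $\varepsilon_n\le2^{-l-1}$ for all $n>N_l$. Put
$$\omega_i=\sum_{l:\ i\le2N_l}\frac{2^{-l}}{N_l}.$$
These weights are positive and nonincreasing, and they sum to $4$. If $2^{-l-1}<\varepsilon_n\le2^{-l}$, then $n\le N_l$, so
$$\sum_{i>n}\omega_i\ge(2N_l-n)\frac{2^{-l}}{N_l}\ge\varepsilon_n. \tag{10}$$
Take $\theta_1$ from Lemma 3. Then take $\theta_2,\theta_3$ from Lemma 4 with $\psi_k=D_{\max(k,3)}$.

*Part 1.* Define $d^\star=(1,\frac14,\frac1{16},D_3,D_4,\dots)$. Its rate is
$$s^\star=(\tfrac34,\tfrac3{16},\tfrac1{16}-D_3,\sigma_3,\sigma_4,\dots).$$
Since $\sigma_3\le D_3\le\frac1{32}\le s_2^\star\le\frac1{16}$, the sequence $s^\star$ is nonincreasing and bounded by $a$. Lemma 4 gives $d^\star\le b$. Thus $d^\star$ is admissible.

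Let $d$ be any admissible sequence. Since $s$ is nonincreasing, $0\le s_k\le\sigma_k$. For $m>k$ we have $d_k\le b_m+\sum_{l=k}^{m-1}s_l$. Letting $m\to\infty$ along a subsequence with $b_m\to0$ yields
$$d^\star_k-d_k\ge\sum_{l\ge k}(\sigma_l-s_l)\ge0\qquad(k\ge3). \tag{11}$$
Let $y^\star$ be the output for $d^\star$, and put $\delta_k=y^\star(k)-y(k)=2^{-k}(d_k^\star-d_k)$. This sequence is nonnegative, vanishes for $k\le2$, and decays exponentially. Summation by parts gives
$$J(d)-J(d^\star)=\sum_{k\ge0}(\delta_{k+1}-\delta_k)^2+2\sum_{k\ge1}\lambda_k\delta_k,$$
where
$$\lambda_k=y^\star(k-1)-2y^\star(k)+y^\star(k+1)=2^{1-k}s^\star_{k-1}+2^{-k-1}d^\star_{k+1}\ge0.$$
So $d^\star$ is the unique minimizer. It is bounded, which gives the stated decay. The output $y^\star$ decreases from $0$ to $-1$ with first step $7/8$, so $49/64\le J^\star\le1$.

*Part 3.* Keep only the term $k=3$ above, where $\lambda_3\ge2^{-7}$, and use (11):
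$$J(d)-J^\star\ge2^{-9}\sum_{k\ge3}(\sigma_k-s_k). \tag{12}$$
Suppose that the increments of $x_2$ have Hankel rank at most $n$, as they do for any design with $n$ poles. Since $\xi_2(k)=2^{-k}s_k\to0$,
$$s_k=-2^k\sum_{l\ge k}\big(x_2(l+1)-x_2(l)\big),$$
so $s$ also has Hankel rank at most $n$. Lemma 3, (10) and (12) give $J(d)-J^\star\ge2^{-10}\kappa\varepsilon_n=2^{-25}\varepsilon_n$.

*Part 2.* The design $\Phi^\circ$ is feasible by (6). For $L\ge4$, let $d^L$ agree with $d^\star$ for $k\le2$ and equal $(D_k-D_L)_+$ for $k\ge3$. Its rate lies in $[\frac1{32},\frac1{16}]$ at $k=2$, equals $\sigma_k$ for $3\le k<L$, and is zero afterwards. Thus $d^L$ is admissible and finitely supported. For $\tau\in(0,1)$ put
$$d'=(1-\tau)d^L+\tau d^\circ. \tag{13}$$
This sequence satisfies the inequalities in (5) with at least $\tau$ times the slacks in (6). It therefore remains admissible under any perturbation that vanishes for $k\le2$ and has size at most $\frac\tau84^{-k}$.

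Apply Lemma 2 to $f_k=(1-\tau)4^kd_k^L$, with $\mathcal Z=\{8p:p\in\mathcal P_m,\ |p|\le\frac1{16}\}$. For large $m$ we obtain $\|f-\tilde f\|_\infty\le\tau/8$, so $\tilde d_k=4^{-k}(\tilde f_k+\tau)$ is admissible. The sequence $2^{-k}\tilde d_k$ and its shifts lie in $V(\mathcal P_m)$. By Lemma 1, $\tilde d$ comes from an SPA design with pole set $\mathcal P_m$.

Finally, $\|\tilde d-d^\star\|_\infty\le D_L+2\tau$, and the cost is continuous in this norm. Letting $m\to\infty$, and then $L\to\infty$ and $\tau\to0$, completes the proof. ∎

The angles in Theorem 1 are special real numbers, and a numerical design uses a finite horizon and a tolerance. For each fixed number of poles, a gap survives all three changes.

**Corollary 1.** *For every $n$ there are a nonempty open set $U$ of angles, a tolerance $\eta>0$ and a horizon $T$ such that the following holds for all $\theta'\in U$. Every design with $n$ poles that violates (4) by at most $\eta$ at the times $k\le T$ satisfies*
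$$\sum_{k<T}\big(y(k+1)-y(k)\big)^2\ge J^\star(\theta')+2^{-26},$$
*where $J^\star(\theta')$ is the optimal value of (2) for the angles $\theta'$. The set $U$ contains angles for which all plant data are rational.*

*Proof.* Take $\theta$ from Theorem 1 for a sequence with $\varepsilon_n=1$, and write $c=2^{-25}$. Choose $d'$ as in (13) with cost at most $J^\star(\theta)+c/4$. For $k<L$ it satisfies $s'_k<a_k$ and $d'_k<b_k$. For $k\ge L$ it equals $\tau4^{-k}$, which satisfies these inequalities for all angles. Hence $J^\star(\theta')\le J^\star(\theta)+c/4$ for $\theta'$ near $\theta$.

If the claim fails, there are angles tending to $\theta$, tolerances tending to zero, horizons tending to infinity, and corresponding designs with $n$ poles whose truncated cost is below $J^\star(\theta)+3c/4$. By the input limit, their step responses converge pointwise along a subsequence. The limit is admissible for $\theta$, and the increments of its $x_2$ have Hankel rank at most $n$. By Fatou's lemma its cost is at most $J^\star(\theta)+3c/4$. This contradicts the proof of Part 3. The last statement holds because rational points are dense on the unit circle. ∎

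**Remark 1.** Theorem 1 does not contradict [4], since the problem is constrained and its optimum is not rational. The obstruction lies in satisfying the limits exactly. Setting $d^\star_k$ to zero for $k\ge n$ gives a design with at most $n+8$ poles and cost $J^\star+O(2^{-n})$, which violates (4) by $O(2^{-n})$. In particular, the tolerance in Corollary 1 must shrink with $n$.

### D. Convergence Rate under a Margin

We return to problem (2) with any number of agents.

**Assumption 1.** The set $\mathcal C$ is compact and convex. There are $\eta>0$ and a feasible SPA design $\Phi^\circ$, with pole set $\mathcal P_0$ and step response $\zeta^\circ$, such that $\mathcal C$ contains the ball of radius $\eta$ around $\zeta^\circ(k)$ for every $k$.

The example of Theorem 1 fails only the margin condition. Its set $\mathcal C$ becomes compact after adding the redundant limit $\|x\|_\infty\le3$, and its design $\Phi^\circ$ satisfies every limit strictly at every finite time.

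**Theorem 2.** *Under Assumption 1 there are constants $K$ and $m_1$, depending only on the problem data, $\Phi^\circ$ and $\eta$, with the following property. If $\mathcal P\supseteq\mathcal P_0$ and $\mathcal P\setminus\mathcal P_0$ contains $m\ge m_1$ poles of modulus at most $1/2$, then*
$$J(\mathcal P)-J^\star\le K/m .$$
*In particular, $\mathcal P_0$ together with $n$ spiral poles has suboptimality $O(1/n)$.*

*Proof.* Let $\mathcal Z$ be the set of these $m$ poles, and let $\zeta$ be the step response of any feasible design. Below, $K$ may change from line to line, but it does not depend on $\zeta$ or $\mathcal P$. Put
$$L=\lfloor m/4\rfloor,\qquad \chi_k=\Big(1-\frac{L+k^2}{L^2}\Big)_+,\qquad f(k)=\chi_k\big(\zeta(k)-\zeta^\circ(k)\big).$$
Call a sequence $E$ *small* if
$$|E(k)|\le\frac{K(k+1)}{L^2}\quad(k\le L),\qquad\sum_{k>L}|E(k)|^2\le\frac K{L^2}.$$
For $k\le L$ we have $1-\chi_k\ge(L+k^2)/(2L^2)$ and $(k+1)^2\le2(L+k^2)$. For $k>L$ we have $\chi_k=0$. Hence every small sequence satisfies
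$$|E(k)|\le\frac{K(1-\chi_k)}{\sqrt L},\qquad\sum_{k\ge0}\frac{|E(k)|^2}{1-\chi_k}\le\frac KL. \tag{14}$$

Since $\mathcal C$ is bounded, so is $f$. Applying Lemma 2 to each entry gives $\tilde f$ with entries in $V(\mathcal Z)$, with $\tilde f(0)=0$ and $\|\tilde f-f\|_2\le K(0.96)^m$. We remove its residual in the dynamics by treating it as a disturbance for $\Phi^\circ$. Define
$$\rho(k)=\tilde f_x(k+1)-[A\ \ B]\tilde f(k),\qquad g(k)=\sum_{l<k}\mathcal J^{k-l}[\Phi^\circ]\rho(l).$$
Then $g(0)=0$ and $g_x(k+1)=[A\ \ B]g(k)+\rho(k)$. Thus $\hat\zeta=\zeta^\circ+\tilde f-g$ solves (1) with $w\equiv1$ and $\hat\zeta(0)=0$.

Because $\mathcal Z$ and $\mathcal P_0$ are disjoint, the entries of $g$ lie in $V(\mathcal Z\cup\mathcal P_0)$. By Lemma 1, $\hat\zeta$ is the step response of an SPA design with pole set $\mathcal P$. Also $\hat\zeta(\infty)=\zeta^\circ(\infty)\in\mathcal S$.

Up to an error of $\ell^2$ norm at most $K(0.96)^m$,
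$$\rho(k)=(\chi_{k+1}-\chi_k)\big(x(k+1)-x^\circ(k+1)\big).$$
The right side is at most $K(k+1)/L^2$ in norm and vanishes for $k\ge L$. The impulse response of $\Phi^\circ$ decays exponentially, so $g$ is small. Therefore
$$\hat\zeta(k)=\chi_k\zeta(k)+(1-\chi_k)\zeta^\circ(k)+E(k)$$
with $E$ small. By convexity, $\mathcal C$ contains the ball of radius $(1-\chi_k)\eta$ around the sum of the first two terms. By (14), $\hat\zeta$ is feasible for large $m$.

Let $h(k)=y(k+1)-y(k)-\mathcal J^{k+1}[\Phi_{\rm des}]$, and define $h^\circ$ and $\hat h$ likewise. The costs are the squared $\ell^2$ norms of these sequences. Taking increments above gives $\hat h=\chi h+(1-\chi)h^\circ+E'$, where
$$E'(k)=(\chi_{k+1}-\chi_k)\big(y(k+1)-y^\circ(k+1)\big)+C\big(E_x(k+1)-E_x(k)\big)$$
is small. Convexity of the squared norm yields
$$|\hat h(k)|^2\le|h(k)|^2+2(1-\chi_k)|h^\circ(k)|^2+\frac{2|E'(k)|^2}{1-\chi_k}.$$
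The middle terms sum to at most $K/L$, because $1-\chi_k\le(1+k^2)/L$ and $h^\circ$ decays exponentially. The last terms sum to at most $K/L$ by (14). Taking the infimum over $\zeta$ proves the bound. Asymptotically, a quarter of the spiral poles have modulus at most $1/2$, which gives the last statement. ∎

## IV. Test Case

Both examples below are worked out exactly and involve no simulation.

### A. A Logarithmic Lower Bound

In the proof of Theorem 1, use the weights
$$\omega_i=\frac1{\ln(i+2)}-\frac1{\ln(i+3)}.$$
They satisfy the hypotheses of Lemma 3 and give $\theta_1/\pi=[0;16,8,200,8,\dots]$. With $\theta_2,\theta_3$ from Lemma 4, the spiral design converges, but
$$J_n-J^\star\ge\frac{2^{-25}}{\ln(n+3)}\qquad\text{for all }n\ge1 .$$
On this fixed plant, reaching accuracy $\epsilon$ requires at least $\exp(2^{-25}/\epsilon)-3$ poles. The quadratic program solved in [5] has variables for every pole, so its size grows at least as fast.

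### B. A Storage Device

The storage devices in [5] must return to zero output at steady state. The simplest model with this requirement is
$$x(k+1)=u(k)+w(k),\qquad y=x,\qquad|x|,|u|\le2,\qquad x(\infty)=0,$$
with $\Phi_{\rm des}=0$. The step response $x(k)=4(2^{-k}-4^{-k})$ satisfies Assumption 1 with $\mathcal P_0=\{\frac12,\frac14\}$ and $\eta=1$.

Since $\Phi_x=(1+\Phi_u)/z$, the cost is $1+\|\Phi_u\|_{\mathcal H_2}^2$, and the steady-state constraint is $\Phi_u(1)=-1$. Decreasing $x$ linearly from one to zero over $T$ steps costs $1+1/T$, so $J^\star=1$.

Let all poles in $\mathcal P$ have modulus at most $1/2$. The span of the functions $1/(z-p)$, $p\in\mathcal P$, has the orthonormal Takenaka–Malmquist basis [14]. Its elements are $\sqrt{1-|p|^2}/(z-p)$ times all-pass factors. By the Cauchy–Schwarz inequality, every feasible SPA design satisfies
$$1=|\Phi_u(1)|^2\le\|\Phi_u\|_{\mathcal H_2}^2\sum_{p\in\mathcal P}\frac{1-|p|^2}{|1-p|^2}\le3|\mathcal P|\,\|\Phi_u\|_{\mathcal H_2}^2 .$$
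Hence $J(\mathcal P)-J^\star\ge1/(3|\mathcal P|)$, and the rate in Theorem 2 is sharp for the pole sets that it covers. Unlike the bound of Theorem 1, this one can be avoided by placing a pole close to $1$.

## V. Conclusion

We showed that constrained $\mathcal H_2$ design with finitely many closed-loop poles has no general convergence rate. This holds already for one stable agent of order ten with a step disturbance and three constant limits, and for every placement of the poles. A suboptimality certificate for the constrained design of [5] must therefore make a further assumption. A uniform margin within compact convex limits suffices, and gives the rate $O(1/n)$ for step response constraints.

Our slow instances use specially chosen real angles. It remains open whether every fixed instance with rational data on which SPA converges admits a polynomial rate, and whether fewer than three oscillatory modes suffice for arbitrarily slow convergence.
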